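# Low Rank Does Not Give a Margin: Limits of Convex Methods for Combining Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative filtering is often justified by assuming that the viewers' utilities form a matrix of low rank $d$. It is often carried out by minimizing a convex loss over hypotheses of bounded norm, as in boosting, kernel ranking and trace-norm matrix completion. We show that for relative preferences the assumption does not justify the method, even when there is no noise and movies are drawn independently of viewers.

For $d\ge100$ and $\varepsilon\le d^{-40}$, the norm that a scoring function needs in the worst case to reach hinge loss $\varepsilon$ is $(1/\varepsilon)^{\Theta(d)}$. On the hard population, RankBoost needs exponentially many features or exponentially large weights to reach exponential loss $\varepsilon$, whatever the features are. Yet a vote on the pairwise preferences of polynomially many other viewers ranks the same population accurately.

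For like/dislike feedback we prove a superpolynomial bound that covers pairwise votes too. For large $d$ and norms up to $\exp((\ln d)^{2-o(1)})$, there is a population on which no hypothesis noticeably reduces any convex surrogate loss, and on which every near-minimizer of RankBoost's objective misorders almost half of the pairs. A general quasipolynomial upper bound for such feedback would imply a long-sought rigidity bound for Hadamard matrices.

## 1. Introduction

Suppose that every movie has $d$ hidden attributes, and that every viewer ranks movies by her own linear function of these attributes. A recommendation service sees neither the attributes nor the utilities. It sees only which movies each viewer prefers to which. When Alice joins the service, how should it combine the rankings of the other viewers to predict hers?

Freund, Iyer, Schapire and Singer (2003) proposed RankBoost for this task. The algorithm scores each movie by a weighted sum of thresholded rankings, and chooses the weights to minimize a convex loss. It ignores numerical ratings, and it avoids the intractable sorting step in the method of Cohen, Schapire and Singer (1999), who let the viewers vote on each pair of movies. Many later methods also fit a scoring function under a convex loss and control its complexity by a norm. Their generalization bounds grow polynomially with that norm.

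If bounded utilities are observed numerically, this approach is sound, because a bounded matrix of rank $d$ has normalized trace norm $O(\sqrt d)$. With relative preferences the learner may use any scores that give the right order, but those scores must separate most pairs by a margin. We ask whether low rank guarantees such scores with norm polynomial in $d$ and $1/\varepsilon$, where $\varepsilon$ is the loss allowed. There is reason to hope so. Forster's (2002) theorem shows that low rank always leaves a spectral signal of strength $1/d$ when viewers and movies are drawn independently, and boosting is designed to amplify weak signals. We show that the answer is nevertheless no.

Section 2 sets up the model. In Section 3, we prove a lower bound of $(1/\varepsilon)^{\Omega(d)}$ on the norm, for $d\ge100$ and $\varepsilon\le d^{-40}$. The hard population is simple: viewers are uniform on a sphere, and movies are Gaussian vectors of widely varying length.

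In Section 4, we show that a nearest-neighbor cover attains hinge loss $\varepsilon$ with norm $(1/\varepsilon)^{O(d)}$, so the exponent has the right order. We also show that pairwise voting learns the hard population in polynomial time. Replacing votes on pairs by sums of scores can therefore cost an exponential factor.

In Section 5, we turn to like/dislike feedback. There we construct populations that defeat both approaches up to norm $\exp((\ln d)^{2-o(1)})$, and on which minimizing RankBoost's objective over that range gives essentially chance performance.

These results concern convex losses under a norm bound. They are not hardness results for all efficient algorithms.

Several lines of earlier work are related. Srebro, Alon and Jaakkola (2004) showed that low rank suffices statistically for predicting signs. Guarantees for convex relaxations rest on a norm bound, bounded entries or a margin (Srebro and Shraibman, 2005; Cai and Zhou, 2013; Davenport et al., 2014; Park et al., 2015). Our results show that rank alone cannot supply the margin.

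Exponential gaps between dimension and margin are known when *every* entry must be predicted correctly (Buhrman et al., 2007; Sherstov, 2008; Hatami et al., 2020). Their hard distributions correlate the row with the column, so they leave open what happens on average under independent sampling. Approximate notions of dimension and margin are studied by Kamath et al. (2020) and Bindua et al. (2026). Long and Servedio (2010) defeat convex boosters by label noise, whereas our data are noiseless. We know of no earlier superpolynomial lower bound of our kind for independent sampling.

We borrow three ideas. Amplifying a gap through a chain of scales goes back to Beigel (1994). That rapidly oscillating functions of an inner product have little low-rank structure underlies the depth separation of Daniely (2017). The low-rank approximation of Hadamard matrices in Section 5 is due to Alman and Williams (2017).

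## 2. A Formal Framework for Low-Rank Preferences

A *population of rank $d$* consists of a probability space $(\mathcal W,\nu)$ of viewers, a probability space $(\mathcal X,\mu)$ of movies, and a utility $u(w,x)$. The utility is the inner product of a vector in $\mathbb R^d$ attached to $w$ with one attached to $x$.

A viewer $w\sim\nu$ supplies pairs $(x_0,x_1)$ in which $x_1$ is preferred. Their distribution $D_w$ is $\mu\times\mu$ conditioned on

- $u(w,x_1)>u(w,x_0)$, under *full feedback*;
- $u(w,x_1)>0>u(w,x_0)$, under *bipartite feedback*.

We assume that the conditioning event has probability at least $1/4$, so that no viewer is indifferent on more than half of the pairs. Sections 3 and 4 concern full feedback.

A *preference table* is a real function $G(w,x_0,x_1)$ that is antisymmetric in the two movies. A *score table* is a real function $H(w,x)$. It induces the preference table $\Delta=H(w,x_1)-H(w,x_0)$. Taking $w\sim\nu$ and $(x_0,x_1)\sim D_w$, we define

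$$\mathrm{rloss}(G)=\Pr[G\le0],\qquad \mathrm{loss}_\phi(G)=\mathrm E\,\phi(G).$$

The losses of $H$ are those of $\Delta$. A *surrogate* is a convex function $\phi$ with $\phi(0)=1$ and $\phi(s)\ge(1-s)_+$. Examples are the hinge loss $(1-s)_+$ and RankBoost's exponential loss $e^{-s}$. Every nonnegative convex loss with negative slope at zero becomes a surrogate after rescaling.

We measure complexity by the normalized trace norm

$$\|H\|_*=\inf\Big\{\big(\mathrm E\|U(w)\|^2\cdot\mathrm E\|V(x)\|^2\big)^{1/2}\;:\;H(w,x)=\langle U(w),V(x)\rangle\Big\},$$

where $U$ and $V$ take values in $\ell^2$. For a preference table the columns are pairs drawn from $\mu\times\mu$. In particular $\|\Delta\|_*\le2\|H\|_*$.

A lower bound on this norm applies to many methods at once. The norm is at most the max-norm. It is at most $B$ if each viewer uses a function of norm $B$ for a common kernel bounded by one. It is at most $B\sqrt n$ if each viewer combines $n$ common $[-1,1]$-valued features with total weight $B$. The kernel or features may be designed with full knowledge of the population.

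A tiny multiple of $u$ has zero ranking loss and, in our examples, tiny norm. Hence any lower bound must involve the surrogate loss.

We write $\|F\|$ for the operator norm, the supremum of $|\mathrm E[F(w,x)f(w)g(x)]|$ over $f,g$ of unit $L^2$ norm. We use the standard facts

$$|\mathrm E[FH]|\le\|F\|\,\|H\|_*,\qquad \|F\|\le(\mathrm E|F|^2)^{1/2}\le\|F\|_\infty,\qquad \|F\otimes F'\|=\|F\|\,\|F'\|. \tag{1}$$

## 3. An Exponential Lower Bound for Scoring Functions

### 3.1 The Population

Fix an integer $d\ge100$ and a number $0<\varepsilon\le d^{-40}$. Put $q=\varepsilon^{-1/40}$, so that $q\ge d$.

A viewer is a uniformly random unit vector $w\in\mathbb R^d$. A movie is a pair $x=(j,z)$, where the *scale* $j$ is uniform on $\{1,\dots,100d\}$ and $z$ is an independent standard Gaussian vector in $\mathbb R^d$. The utility is

$$u(w,x)=\langle w,\;q^{4j}z\rangle .$$

Ties have probability zero, so $D_w$ has density $2$ on correctly ordered pairs.

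**Theorem 1** *For this population, let $H$ be a score table with $\|H\|_*\le\varepsilon^{-d/120}$.*

*(a) For every surrogate $\phi$, we have $\mathrm{loss}_\phi(H)>\varepsilon$.*

*(b) If $\mathrm{loss}_{\exp}(H)\le0.9$, then $\mathrm{rloss}(H)>\varepsilon$.*

*Moreover, some score table of norm at most $\sqrt d$ has exponential loss below $0.8$.*

Thus (b) applies to every table that comes within $0.1$ of minimizing the exponential loss over a norm ball, for any radius between $\sqrt d$ and $\varepsilon^{-d/120}$.

The idea of the proof is as follows. On average, a table of small norm is a smooth function of $\langle w,z\rangle$ at each scale. Its increase across a tiny interval around zero is therefore a small fraction of its increase across a wider interval. In Alice's ranking, however, the wider interval at scale $j$ fits inside the tiny interval at scale $j+1$. An accurate table must therefore grow geometrically with the scale.

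### 3.2 Tables of Small Norm Are Smooth

Let $p$ be the standard normal density. Let $b=q^{-7}$, and let $\chi_t$ be the uniform density on $[t-b/2,\,t+b/2]$. For $i=1,\dots,d$, define

$$t_i=iq^2b,\qquad \lambda_i=\frac b{t_i}\prod_{l\ne i}\frac{b^2-t_l^2}{t_i^2-t_l^2},$$

and let

$$\psi=\chi_b-\chi_{-b}-\sum_{i=1}^d\lambda_i(\chi_{t_i}-\chi_{-t_i}).$$

If $h$ is a polynomial of degree at most $2d$, then $t^{-1}\int h\,(\chi_t-\chi_{-t})$ is a polynomial in $t^2$ of degree below $d$. Lagrange interpolation at $t_1^2,\dots,t_d^2$ therefore gives $\int h\psi=0$. Also,

$$\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le2,\qquad\text{so}\qquad\sum_i|\lambda_i|\le\sum_i\frac2{iq^2}\le\frac1q. \tag{2}$$

The intervals that make up $\psi$ are disjoint. Hence $\|\psi\|_1\le3$ and $\|\psi\|_\infty\le q^7$. The support of $\psi$ lies in $[-2q^{-4},2q^{-4}]$, where $p\ge1/3$.

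**Lemma 2** *Let $f=\psi/p$. The kernel $f(\langle w,z\rangle)$ has operator norm at most $q^{-2d/3}$.*

**Proof:** Let $T_\theta$ be the operator with kernel $e^{\mathrm i\theta\langle w,z\rangle}$. The kernel of $T_\theta T_\theta^*$ is $e^{-\theta^2|w-w'|^2/2}$. It is nonnegative and symmetric with constant row integrals, so

$$\|T_\theta\|^2=\mathrm E\,e^{-\theta^2|w-w'|^2/2}.$$

A spherical cap of chord radius $r$ lies on the boundary of a convex body contained in a ball of radius $r$. Comparing surface areas gives $\Pr[|w-w'|\le r]\le r^{d-1}$. Let $\rho$ be independent of $w,w'$, with $\Pr[\rho\ge s]=e^{-s^2/2}$ for $s\ge0$. Then

$$\|T_\theta\|^2=\Pr\big[\,|w-w'|\le\rho/|\theta|\,\big]\le\frac{\mathrm E\rho^{d-1}}{|\theta|^{d-1}}\le\Big(\frac{\sqrt d}{|\theta|}\Big)^{d-1}, \tag{3}$$

because $\mathrm E\rho^k=2^{k/2}\Gamma(1+k/2)\le k^{k/2}$ for $k\ge2$.

The Fourier integral of $f$ converges in $L^2$, so by (1) the corresponding kernels converge in operator norm. The norm we want is therefore at most $\frac1{2\pi}\int|\hat f(\theta)|\,\|T_\theta\|\,d\theta$, where

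$$\hat f(\theta)=\sqrt{2\pi}\int\psi(t)\,e^{t^2/2-\mathrm i\theta t}\,dt .$$

First let $|\theta|\le q^2$. On the complex disc $|t|\le q^{-2}$, the exponential above has modulus at most $e^{3/2}$. By Cauchy's estimates, it is within $5q^{-2d-1}$ of its Taylor polynomial of degree $2d$ on the support of $\psi$. Since $\psi$ annihilates that polynomial, $|\hat f(\theta)|\le40q^{-2d-1}$. As $\|T_\theta\|\le1$, these frequencies contribute at most $13q^{1-2d}$.

For $|\theta|>q^2$, we use Cauchy–Schwarz, Plancherel's identity and (3). Since $\|f\|_2^2\le9\|\psi\|_1\|\psi\|_\infty\le27q^7$, the contribution is at most

$$\|f\|_2\Big(\int_{|\theta|>q^2}\big(\sqrt d/|\theta|\big)^{d-1}d\theta\Big)^{1/2}\le6q^{7/2}\cdot q^{1-3(d-1)/4}.$$

For $q\ge d\ge100$, the two contributions sum to less than $q^{-2d/3}$. ■

### 3.3 Passing from One Scale to the Next

Let $J=99d$. The *core* of viewer $w$ is the set of movies with $|u(w,x)|<q^{4J}b/2$. It contains all movies with $j\le J-2$ and $|\langle w,z\rangle|<q/2$. Its measure is therefore at least $0.98$, and this measure does not depend on $w$. Define

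$$\mathrm{core}(H)=\mathrm E\big[\Delta\cdot\mathbf 1\{x_0,x_1\text{ both in the core}\}\big],\qquad \mathrm{viol}(H)=\mathrm E(-\Delta)_+ .$$

**Lemma 3** *Every score table of finite norm satisfies*

$$\mathrm{core}(H)\le q^{19}\,\mathrm{viol}(H)+q^{-d/2}\|H\|_* .$$

**Proof:** For $t\in\{\pm b,\pm t_1,\dots,\pm t_d\}$, let the *window* $(j,t)$ of viewer $w$ be the distribution on movies whose density with respect to $\mu$ is

$$100d\cdot\mathbf 1\{\text{scale}=j\}\cdot\frac{\chi_t(\langle w,z\rangle)}{p(\langle w,z\rangle)} .$$

This density is at most $M=300d/b\le3q^9$. Let $h_j(t)$ be the mean of $H$ over a random viewer and a movie from her window $(j,t)$. Let $g_j(t)=h_j(t)-h_j(-t)$.

We first use smoothness. The difference $g_j(b)-\sum_i\lambda_ig_j(t_i)$ equals $\mathrm E[FH]$ for $F=100d\cdot\mathbf 1\{\text{scale}=j\}\,f(\langle w,z\rangle)$. Since $100d\le q^2$, Lemma 2 with (1) and (2) gives

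$$|g_j(b)|\le\frac1q\max_i|g_j(t_i)|+q^{2-2d/3}\|H\|_* . \tag{4}$$

We next use the ranking. Suppose that all utilities in one window lie below all utilities in another. A pair drawn from these windows has density at most $M^2/2$ with respect to $D_w$. So the mean score of the lower window exceeds that of the upper one by at most $\sigma=M^2\,\mathrm{viol}(H)/2$.

Since $2q^{-4}<q^4b/2$, the windows

$$(j+1,-b),\qquad(j,-t_i),\qquad(j,t_i),\qquad(j+1,b)$$

are in increasing order of utility. Hence $-\sigma\le g_j(t_i)\le g_{j+1}(b)+2\sigma$. Substituting in (4) gives

$$|g_j(b)|\le\frac{|g_{j+1}(b)|+2\sigma}q+q^{2-2d/3}\|H\|_* .$$

At the top scale, $|g_{100d}(b)|\le M\,\mathrm E|H|\le M\|H\|_*$. Applying the recurrence $d$ times, we obtain

$$|g_J(b)|\le\sigma+\big(3q^{9-d}+2q^{2-2d/3}\big)\|H\|_*\le\sigma+q^{-d/2}\|H\|_* . \tag{5}$$

Finally, given $w$, draw $y_+$ and $y_-$ from the windows $(J,b)$ and $(J,-b)$, independently of $(x_0,x_1)$. The whole core lies between them. Suppressing $w$, write

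$$\Delta=[H(x_1)-H(y_+)]+[H(y_+)-H(y_-)]+[H(y_-)-H(x_0)].$$

The middle term contributes at most $|g_J(b)|$ to $\mathrm{core}(H)$, because the measure of the core is the same for all viewers. The pair $(x_1,y_+)$ has density at most $2M$ with respect to $\mu\times\mu$, and it is correctly ordered when $x_1$ is in the core. So the first term contributes at most $M\,\mathrm{viol}(H)$, and the same holds for the third. The lemma now follows from (5), since $M^2/2+2M\le q^{19}$. ■

**Proof of Theorem 1:** We have $\|H\|_*\le q^{d/3}$, so Lemma 3 gives

$$\mathrm{core}(H)\le q^{19}\,\mathrm{viol}(H)+0.01. \tag{6}$$

Use $\phi(\Delta)\ge1-\Delta$ on pairs in the core and $\phi\ge0$ elsewhere. Since $0.98^2>0.96$, this yields

$$\mathrm{loss}_\phi(H)\ge0.95-q^{19}\,\mathrm{viol}(H).$$

Also $\mathrm{viol}(H)\le\mathrm{loss}_\phi(H)$. Thus $\mathrm{loss}_\phi(H)\ge q^{-20}>\varepsilon$, which proves (a).

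If the exponential loss is at most $0.9$, the same inequality gives $\mathrm{viol}(H)\ge q^{-19}/20$. Since $s^2\le e^s$ for $s\ge0$, Cauchy–Schwarz gives $\mathrm{viol}(H)^2\le\mathrm{rloss}(H)\cdot\mathrm{loss}_{\exp}(H)$. Hence $\mathrm{rloss}(H)\ge q^{-38}/400>\varepsilon$, which proves (b).

For the last claim take $H=\langle w,z\rangle/2$, and let $m_\pm=\mathrm E\,e^{\pm|t|/2}$ for standard normal $t$. Pairs whose utilities have opposite signs have mean loss $m_-^2$. Pairs with equal signs have mean loss $m_-m_+$ if their scales differ, and at most $1\le m_-m_+$ otherwise. The total is at most $m_-(m_-+m_+)/2=m_-e^{1/8}<0.8$. ■

### 3.4 Consequences for RankBoost

A ranking feature is a real function on movies that may abstain. RankBoost's weak rankings are the indicators that a feature exceeds a threshold, with a default value in $\{0,1\}$ on abstentions.

**Corollary 4** *Fix any $n$ ranking features for the population of Section 3.1. Suppose that for each viewer, $H(w,\cdot)$ is a combination $\sum_t\alpha_th_t$ of weak rankings with $\sum_t|\alpha_t|\le B$. If $n,B\le\varepsilon^{-d/400}$, then conclusions (a) and (b) of Theorem 1 hold.*

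**Proof:** We may take $B=q^{d/10}$. Put $\tau=q^{-21}/B$. The threshold sets of one feature are nested, so $2/\tau$ of them approximate all the others to within measure $\tau$.

Rounding each weak ranking in this way gives a table $H'$ built from at most $4n/\tau$ common features. It satisfies $\mathrm E|H-H'|\le q^{-21}$ and $\|H'\|_*\le B\sqrt{4n/\tau}\le q^{d/3}$. The rounding changes both $\mathrm{core}$ and $\mathrm{viol}$ by at most $2q^{-21}$. Lemma 3 for $H'$ therefore implies (6) for $H$, and (6) is all that the proofs of (a) and (b) use. ■

The features may be other viewers' rankings, or even the hidden attributes themselves. The weights may depend on a random training sample, since appending that sample to $w$ changes none of the arguments.

## 4. Upper Bounds

Let $R_w(x)=\mu\{x':u(w,x')<u(w,x)\}$ be the quantile of movie $x$ for viewer $w$.

**Lemma 5** *If $\mathrm E|\hat R(w,x)-R_w(x)|\le\delta$, then $\hat R/\sqrt\delta$ has hinge loss at most $8\sqrt\delta$.*

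**Proof:** The density of $D_w$ is at most $4$, and its two marginals sum to at most $4\mu$. For fixed $x_1$, the movies $x_0$ below it with $R_w(x_1)-R_w(x_0)\le s$ have measure at most $s$. So $R_w/s$ has hinge loss at most $4s$. Replacing $R_w$ by $\hat R$ adds at most $4\delta/s$. Take $s=\sqrt\delta$. ■

### 4.1 Nearest Neighbors Match the Lower Bound

**Theorem 6** *For every population of rank $d$ and every $\varepsilon\in(0,1)$, some score table has hinge loss at most $\varepsilon$ under full feedback and norm at most $(40/\varepsilon)^{d+1}$.*

**Proof:** The sets $\{(x',x):u(w,x')<u(w,x)\}$ are defined by homogeneous halfspaces, so they have VC-dimension at most $d$. Haussler (1995) shows that such a family has, under any probability measure, a $\delta$-cover by $N\le e(d+1)(2e/\delta)^d$ of its members.

Take $\delta=\varepsilon^2/64$, and give each viewer the quantile function of a nearest member of the cover. By Lemma 5, this table times $8/\varepsilon$ has hinge loss at most $\varepsilon$. Its norm is at most $8\sqrt N/\varepsilon\le(40/\varepsilon)^{d+1}$. ■

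### 4.2 Voting on Pairs Is Exponentially Better

Figure 1 gives an algorithm in the style of Cohen, Schapire and Singer. Its last step is the familiar rule of ordering by number of wins (see Coppersmith et al., 2006).

> **Algorithm PairVote**
>
> Given: the complete rankings of $n$ random viewers $w_1,\dots,w_n$; $m$ pairs from Alice; $m$ random reference movies; a parameter $s$.
>
> - Let $f_i(x_0,x_1)=\mathrm{sign}\big(u(w_i,x_1)-u(w_i,x_0)\big)$.
> - Run projected online gradient descent on the hinge loss of $\sum_ia_if_i$ over Alice's pairs, in the ball $\|a\|_2\le\sqrt2\,d/(s\sqrt n)$.
> - Let $G=\sum_i\bar a_if_i$, where $\bar a$ is the average iterate.
>
> Output $\hat R(x)$, the fraction of reference movies $x'$ with $G(x',x)>0$.

Figure 1: Combining preferences by a vote on pairs.

**Theorem 7** *Let $d\ge3$ and $\varepsilon\in(0,1)$. Let viewers be uniform on the unit sphere, and let the movie vectors have any atomless distribution. With $s=\varepsilon^2/256$, $n=\lceil2d/s^4\rceil$ and $m=\lceil2d^2/s^4\rceil$, PairVote has expected ranking loss at most $\varepsilon$. Training, and scoring a movie, take time polynomial in $d/\varepsilon$.*

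**Proof:** Let $v$ be the normalized difference of two random movie vectors. Let $c$ be the mean absolute value of a coordinate of $w$, so that $c\ge1/\sqrt{2d}$. Consider the weights $a_i=\sqrt d\,\langle w,w_i\rangle/(scn)$, which lie in the ball.

Given $w$ and $v$, rotational symmetry shows that the vote $\sum_ia_i\,\mathrm{sign}\langle w_i,v\rangle$ has mean $\sqrt d\,\langle w,v\rangle/s$. Its variance is at most $1/(s^2c^2n)\le s^2$. The density of $\langle w,v\rangle$ is at most $\sqrt{d/2\pi}$, so the mean has magnitude below one with probability at most $s$. These weights thus have expected hinge loss at most $2s$.

With radius $\varrho$, gradients of length at most $\sqrt n$ and step size $\varrho/\sqrt{nm}$, online gradient descent from the origin has regret at most $\varrho\sqrt{nm}$ (Zinkevich, 2003). So $G$ has expected hinge loss at most $3s$, and

$$\mathrm E|\hat R-R_w|\le3s+1/\sqrt m\le4s .$$

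By Lemma 5, the ranking loss is at most $16\sqrt s=\varepsilon$. ■

Theorem 7 applies to the population of Section 3.1. On the same features, then, pairwise voting succeeds with polynomial resources, while Corollary 4 rules out a small exponential loss for RankBoost.

## 5. Bipartite Feedback

The construction of Section 3 relies on comparisons between many levels of utility, and the error it forces is small. In this section we use only likes and dislikes, and we force error close to $1/2$. All matrices are finite and carry the uniform distribution.

### 5.1 Hiding the Spectral Signal

Forster's theorem states that if a $\pm1$ matrix $F$ has the signs of a matrix of rank $d$, then $\|F\|\ge1/d$. We show that this fails badly once a small fraction of the entries of $F$ may shrink toward zero.

**Theorem 8** *Let $A$ be a $\pm1$ matrix with $\|A\|\le\eta$. Suppose $A$ agrees with a real matrix of rank at most $r$ on all but a fraction $\theta$ of its entries. Let $c\ge2$ and $J\ge1$ be integers with $c2^c\eta\le1/4$, and put $s=2c+2$. Let $\psi:\{\pm1\}^c\to[-1,1]$ be nowhere zero and have mean zero.*

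*Then there are matrices $P$ and $F$, of a size independent of $\psi$, and a set $\Omega$ of entries, such that:*

*(i) $P$ has no zero entry, $\operatorname{rank}P\le(J+1)(1+r^s)^c+1$, and $FP\ge0$ entrywise.*

*(ii) $\Omega$ omits at most a fraction $(J+1)(cs\theta+2^{3-c})$ of the entries. On $\Omega$ the entries of $F$ are values of $\psi$, and elsewhere $|F|\le1/4$.*

*(iii) $\|F\|\le2^{-J}+2c2^c\eta$.*

**Proof:** Let $R$ be the matrix of rank at most $r$, and let $Z$ be the set where $R=A$. The starting point is the identity

$$A\mathbf 1_Z=\tfrac12A+\tfrac12A\,(2\cdot\mathbf 1_Z-1).$$

The first term has small operator norm, and the second has entries $\pm1/2$. Let $g$ be the $s$th tensor power of the left side, and $\tilde g$ that of the second term. Replacing one factor at a time and using (1) gives

$$\|g-\tilde g\|\le\eta,\qquad\|\tilde g\|_\infty=2^{-s}. \tag{7}$$

Wherever $g\ne0$, it equals $R^{\otimes s}$.

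*Blocks.* A *block* is a tensor product of $c$ copies of the index set of $g$. We write $g_1,\dots,g_c$ for the copies of $g$ on its factors. An entry is *clean* if no $g_i$ vanishes there. All but a fraction $cs\theta$ of the entries are clean.

For $\xi:\{\pm1\}^c\to\mathbb R$, let $[\xi]$ be the matrix equal to $\xi(g_1,\dots,g_c)$ on clean entries and to zero elsewhere. In terms of Fourier coefficients,

$$[\xi]=\sum_S\hat\xi(S)\prod_{i\in S}g_i\prod_{i\notin S}|g_i| .$$

We draw two consequences. First, replace each $g_i$ by $R^{\otimes s}$ and each $|g_i|$ by $1$. This gives a matrix $P_\xi$ of rank at most $(1+r^s)^c$ that equals $[\xi]$ on clean entries.

Second, suppose $\xi$ has mean zero, so that the term $S=\emptyset$ is absent. Replace the factors $g_i$ with $i\in S$ by $\tilde g_i$, and call the result $E_\xi$. By (7) and $|\hat\xi(S)|\le\mathrm E|\xi|$,

$$[\xi]=N_\xi+E_\xi,\qquad\|N_\xi\|\le\eta'\,\mathrm E|\xi|,\qquad\|E_\xi\|_\infty\le\kappa\,\mathrm E|\xi|, \tag{8}$$

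where $\eta'=c2^c\eta$ and $\kappa=2^{c-s}=2^{-c-2}$.

*Cancellation.* Let $e_+$ and $e_-$ be the indicators of the all-plus and all-minus points of $\{\pm1\}^c$. Let $e_0=1-e_+-e_-$ and $K=2^c-2$. The functions $\xi_\pm=e_0-Ke_\pm$ have mean zero and satisfy $\mathrm E|\xi_\pm|\le2$.

We maintain a matrix $F=N+E$, together with a matrix $P$ that has the same strict sign as $F$ wherever $F\ne0$. Initially $F=[\psi]$, decomposed as in (8), and $P=P_\psi$.

In each of $J$ stages we tensor with a fresh block. Write $E=E^+-E^-$ for the positive and negative parts, choose $\Lambda>\|P\|_\infty$, and set

$$F'=F\otimes[e_0]-K\,E^+\otimes[e_-]+K\,E^-\otimes[e_+],$$

$$P'=P\otimes\mathbf 1+\Lambda\,\mathbf 1\otimes P_{e_+-e_-},$$

where $\mathbf 1$ is the all-ones matrix. Wherever $F'\ne0$, the new block is clean. If $e_0=1$ there, then $F'=F$ and $P'=P$. If $e_\pm=1$, then both $F'$ and $P'$ have sign $\pm$. So the sign condition is preserved.

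Regrouping the terms gives

$$F'=N\otimes[e_0]+E^+\otimes[\xi_-]-E^-\otimes[\xi_+].$$

Apply (8) to $\xi_\pm$, and note that $E^+$ and $E^-$ have disjoint supports. We obtain $F'=N'+E'$ with

$$\|N'\|\le\|N\|+4\eta'\|E\|_\infty,\qquad\|E'\|_\infty\le2\kappa\|E\|_\infty\le\tfrac12\|E\|_\infty .$$

After $J$ stages, $\|E\|_\infty\le2^{-J}$ and $\|N\|\le(1+8\kappa)\eta'\le2\eta'$. This proves (iii).

Ranks add over the stages. Adding a suitable tiny constant to the final $P$ removes its zeros and changes no other sign. This proves (i).

For (ii), let $\Omega$ be the set where the first block is clean and $[e_0]=1$ in all the others. On $\Omega$, the matrix $F$ keeps its initial value. Every other nonzero entry of $F$ was inserted at some stage, with magnitude at most $K\kappa\le1/4$.

By (8), the mean entry of $[\xi_\pm]$ has magnitude at most $2(\eta'+\kappa)<1$. So each of $[e_\pm]$ has mean at most $2/K$. Each block therefore excludes at most a fraction $cs\theta+4/K\le cs\theta+2^{3-c}$ of the entries. ■

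We apply the theorem to the Hadamard matrix $A(x,y)=(-1)^{\langle x,y\rangle}$ on $\{0,1\}^k$, for which $\eta=2^{-k/2}$. Take $J=k$ and $c=\lceil3\log_2k\rceil$. If $\theta\le k^{-3}$ and $k$ is large, then

$$\Pr[\Omega]=1-o(1),\qquad\|F\|\le2^{-k/3},\qquad\ln\operatorname{rank}P=O(\ln^2k\cdot\ln2r). \tag{9}$$

A suitable $r$ comes from the argument of Alman and Williams. By Hoeffding's inequality, the integer $\langle x,y\rangle$ is within $t=\sqrt{2k\ln k}$ of $k/4$ on all but a fraction $2k^{-4}$ of the entries. On that range, parity agrees with a polynomial of degree at most $2t$. Since the matrix $\langle x,y\rangle$ has rank at most $k$, we may take $r=(k+1)^{2t}$. Thus

$$\ln\operatorname{rank}P=O\big(\sqrt k\,\ln^{7/2}k\big). \tag{10}$$

In particular, $\|F\|$ is smaller than every inverse polynomial in the rank.

### 5.2 Convex Losses Give Chance Performance

We use $P$ as a utility matrix and write $Y=\operatorname{sign}P$. To *mirror* a population is to add a copy of each movie with $P$ and $F$ negated. This changes neither the rank nor $\|F\|$. Afterwards each viewer likes exactly half of the movies, and every row of $F$ sums to zero.

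**Lemma 9** *In a mirrored population with $|F|\le1$ and $FY\ge0$, every preference table $G$ and every surrogate $\phi$ satisfy*

$$\mathrm{loss}_\phi(G)\ge(\mathrm E|F|)^2-2\|F\|\,\|G\|_* .$$

**Proof:** Draw $x_0,x_1$ independently from $\mu$, and write $F_i=F(w,x_i)$. The density of $D_w$ is at least $4F_0^-F_1^+$, so the loss is at least $4\,\mathrm E[F_0^-F_1^+(1-G)]$.

The rows of $F$ sum to zero, so Jensen's inequality gives $4\,\mathrm E[F_0^-F_1^+]\ge(\mathrm E|F|)^2$. By antisymmetry of $G$,

$$4\,\mathrm E[F_0^-F_1^+G]=2\,\mathrm E\big[\,|F_0|F_1G\,\big].$$

For each fixed $x_0$, the kernel $|F_0|F_1$ is $F$ with its rows multiplied by numbers in $[0,1]$. Averaging over $x_0$ shows that its operator norm is at most $\|F\|$. Now apply (1). ■

**Theorem 10** *Fix $\gamma\in(0,1/2)$. For all sufficiently large $d$, there is a finite population of rank at most $d$ with the following properties under bipartite feedback. Let*

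$$B=\exp\big((\ln d)^2/(\ln\ln d)^8\big).$$

*(a) Every score table or preference table of norm at most $B$ has loss at least $1-\gamma$ under every surrogate.*

*(b) There is a score table $H_0$ of norm at most one such that every score table $H$ with*

$$\|H\|_*\le B,\qquad\mathrm{loss}_{\exp}(H)\le\mathrm{loss}_{\exp}(H_0)+1/\ln d$$

*has $\mathrm{rloss}(H)\ge1/2-\gamma$.*

Part (b) covers every table that comes within $1/\ln d$ of minimizing RankBoost's objective over a norm ball, for any radius between $1$ and $B$.

**Proof:** We plant a faint popularity signal and show that a minimizer can use nothing else. Fix a power of two $T\ge9/\gamma$. Put $k=\lceil(\ln d)^2/(\ln\ln d)^{7.5}\rceil$, so that $B=2^{o(k)}$. All limits are as $d\to\infty$, uniformly in the tables considered.

For $t=1,\dots,T$, define

$$p_t=\frac12+\frac t{T^2},\qquad h_t=\frac12\ln\frac{p_t}{1-p_t}.$$

Let $\psi_t$ equal $e^{-h_t}/2$ on a fraction $p_t$ of $\{\pm1\}^c$, and $-e^{h_t}/2$ on the rest. This function has mean zero, and $e^{h_t}\le2$.

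Apply Theorem 8 to each $\psi_t$ with the Hadamard parameters. Place the resulting matrices side by side, and mirror. The population has $2T$ groups of movies. By (9) and (10), its rank is at most $d$, we have $\|F\|\le2^{-k/3}$, and $\Pr[\Omega]=1-o(1)$.

For (a), apply Lemma 9 to $2e^{-h_T}F$. Its entries have magnitude at most one, and on $\Omega$ at least $e^{-2h_T}\ge1-4/T$. The loss is therefore at least $1-8/T-o(1)\ge1-\gamma$.

For (b), let $H_0$ equal $h_t$ on group $t$ and $-h_t$ on its mirror image. By Theorem 8(ii),

$$2F=\omega\,Ye^{-YH_0},\qquad\text{where }0\le\omega\le1\text{ and }\omega=1\text{ on }\Omega . \tag{11}$$

Within each group, the row averages of $F$ tend to zero in mean square. By (11), the row averages of $Ye^{-YH_0}$ then tend to zero in probability. Hence the fraction of group $t$ that a random viewer likes tends to $p_t$ in probability. For the mirror group, it tends to $1-p_t$.

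Let $\ell_w(H)=\mathrm E_x\,e^{-YH}$ and $\ell(H)=\mathrm E_w\ell_w(H)$. As observed by Freund et al., the exponential loss factors under bipartite feedback. For viewer $w$ it equals

$$4\,\mathrm E_x\big[\mathbf 1_{Y=1}e^{-H}\big]\,\mathrm E_x\big[\mathbf 1_{Y=-1}e^{H}\big].$$

Add a constant to each row of $H$ to make the two expectations equal, and call the result $\tilde H$. The loss of viewer $w$ is then $\ell_w(\tilde H)^2$. By mirror symmetry, $H_0$ needs no shift. Moreover, $\ell_w(H_0)$ is bounded, and by the previous paragraph it converges in probability to a positive constant. Therefore

$$\ell(\tilde H)\le\sqrt{\mathrm{loss}_{\exp}(H)}\le\sqrt{\mathrm{loss}_{\exp}(H_0)}+o(1)=\ell(H_0)+o(1). \tag{12}$$

Put $\Gamma=Y(\tilde H-H_0)$. Using (11),

$$\ell(\tilde H)\ge\mathrm E\big[\omega e^{-YH_0}e^{-\Gamma}\big]=\mathrm E\big[\omega e^{-YH_0}\big]-2\,\mathrm E\big[F(\tilde H-H_0)\big]+\mathrm E\big[\omega e^{-YH_0}(e^{-\Gamma}-1+\Gamma)\big].$$

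The first term on the right is $\ell(H_0)-o(1)$. In the second term the row constants drop out, because the rows of $F$ sum to zero. Its magnitude is thus at most $2\cdot2^{-k/3}(B+1)=o(1)$.

By (12), the third term is also $o(1)$. The function $e^{-\Gamma}-1+\Gamma$ is nonnegative, and it is bounded away from zero outside any neighborhood of the origin. So $\tilde H-H_0\to0$ in probability.

The marginals of $D_w$ have density at most $2$, and $H_0$ takes $2T$ fixed, distinct values. It follows that

$$\mathrm{rloss}(H)\ge\Pr[H_0(x_1)<H_0(x_0)]-o(1).$$

Given a typical viewer, $x_0$ and $x_1$ are independent, and each falls in any given group with probability at least $(1-2/T)/(2T)-o(1)$. There are $T(2T-1)$ ordered pairs of groups with $H_0(x_1)<H_0(x_0)$. So the ranking loss is at least $1/2-3/T-o(1)\ge1/2-\gamma$. ■

### 5.3 Why a Quasipolynomial Upper Bound Would Be Hard to Prove

We do not determine the norm needed for bipartite feedback. At constant loss, Theorem 10 gives a quasipolynomial lower bound, while a cover as in Theorem 6 gives only $2^{O(d)}$. Theorem 8 identifies an obstacle to closing this gap from above.

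**Corollary 11** *Suppose that for some constant $C$, every finite population of rank $d\ge3$ has a preference table with hinge loss at most $1/2$ under bipartite feedback and norm at most $\exp((\ln d)^C)$. Then for every $C'$ and all large $k$, changing a fraction $k^{-3}$ of the entries of the $2^k\times2^k$ Hadamard matrix cannot reduce its real rank to $\exp((\ln k)^{C'})$.*

**Proof:** Otherwise, apply Theorem 8 with $\psi$ equal to the first coordinate, and mirror. By (9), the logarithm of the rank is polynomial in $\ln k$. The assumed table then has norm $2^{o(k)}$. By Lemma 9 its hinge loss is at least $1-o(1)$, a contradiction. ■

By a theorem of Razborov (see Wunderlich, 2012), rigidity of this strength would place the inner product function outside the communication analogue of the polynomial hierarchy. To our knowledge, that problem remains open.

## 6. Conclusion

Low rank does not ensure that relative preferences can be fitted by convex optimization with a polynomial norm bound. This is so even with noiseless feedback, independent sampling and the best possible common features.

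**Scores and votes.** For full feedback, with $d\ge100$ and $\varepsilon\le d^{-40}$, scoring functions need worst-case norm $(1/\varepsilon)^{\Theta(d)}$ to reach hinge loss $\varepsilon$. On the hard population, pairwise voting needs only polynomial resources.

**Likes and dislikes.** For bipartite feedback, both approaches need superpolynomial norm in the worst case, even at constant loss. Below that norm, minimizing the exponential loss can give a ranking that is little better than chance.

**Current directions.** The exact norm needed for bipartite feedback remains open. So does the existence of an algorithm, necessarily outside the family studied here or analyzed by other means, that learns every population of rank $d$ in time polynomial in $d/\varepsilon$. We have not tried to optimize the exponent $40$.
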